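# Deadline-Constrained Relaying with Local Channel State Information: The Worst-Case Energy Value of a Control Bit

Claude

*Autonomous unpublished manuscript*

***Abstract*—A source must deliver a message within $K$ slots with the help of a decode-and-forward relay, and both receivers accumulate mutual information. The minimum-energy power allocation is known under full channel state information (CSI). We ask how much the nodes must tell each other when each knows only its own two links. With $\rho$ broadcast control bits per slot, $0<\rho\le1$, the best worst-case ratio to the full-CSI energy is exactly $2^{1-\rho}$, in the limit where first $K$ and then the range of the SNRs grow. It is attained by letting source and relay transmit together with unequal powers. Using one transmitter per slot, which is optimal under full CSI, has an unbounded ratio in the same limit for every $\rho<1$. If all nodes also learn the SNRs of the current slot for free, then $O(1/\epsilon)$ bits in total, up to logarithmic factors, give ratio $1+\epsilon$. Deterministic protocols need $\Omega(1/\epsilon)$ bits for this when $K$ and the SNR range are large enough.**

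## I. Introduction

We study a slotted network in which a source S has $K$ slots to deliver a message to a destination D. A half-duplex relay R listens until it can decode (Phase 1) and may transmit afterwards (Phase 2). Ho, Tan and Sun [1] found the power allocation of least total energy given *full CSI*, that is, the SNRs of all three links in all slots. Their solution tries $K-1$ switching slots, applies a generalized water-filling for each, and gives every slot of Phase 2 to whichever of S and R has the stronger link to D.

In their channel model, however, the SNR of a link is known at its two ends. Each node therefore misses the side of the triangle opposite to it, and no node holds the input of the optimization. In particular, neither S nor R knows which of them is the stronger. We call this *local CSI*, and we ask how many control bits the nodes must exchange to approach the full-CSI energy. Performance is measured by the *penalty*, the worst-case ratio to that energy over SNRs in $[1/\Gamma,\Gamma]$. We prove the following.

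(i) With $\rho K$ control bits, $0<\rho\le1$, the optimal penalty tends to $2^{1-\rho}$ as $K\to\infty$ and then $\Gamma\to\infty$. It thus falls linearly in decibels, from 3 dB to 0 dB at one bit per slot. The upper bound holds for every fixed $\Gamma$.

(ii) For $\rho<1$, protocols that use one transmitter per slot have unbounded penalty in the same limit.

(iii) A switching slot and a water level within a factor $1+\epsilon$ of optimal can be agreed with $O(\epsilon^{-1}\log^3(K\Gamma/\epsilon))$ bits. These suffice when *causal CSI*, the SNRs of past and present slots, is free. Even then, deterministic protocols need $\Omega(1/\epsilon)$ bits if $\epsilon$ is small, $K\ge1/\epsilon$ and $\Gamma\ge\epsilon^{-2}$.

*Literature Survey:* The relay problem with causal CSI was treated in [2], and the point-to-point problem in [3]. Relaying with partial or quantized CSI was studied in [4]–[7], and rate-distortion bounds for multicarrier feedback in [8]. These works average over a fading distribution. In [7], relay selection is shown to be necessary for full diversity, which contrasts with (ii). Local views of interference networks were considered in [9]. We know of no earlier worst-case tradeoff between control bits and energy for the problem of [1].

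Our proofs borrow several ideas. Splitting power between two transmitters resembles Kelly's betting with side information [10], [11]. The converse must also handle two bettors with different private observations. For this we use a Hilbert-matrix distribution, as in the analysis of the greater-than function in [12], and a tensor-product argument, as in [13]. Bisection on a sum of two privately held convex functions comes from [14]. Finally, local CSI on a triangle is an instance of the number-on-the-forehead model [15], which lets us apply the lower bound of [16].

## II. System Model

### A. Two-Phase Relaying

Let $I(x)=\log(1+x)$, with natural logarithms unless a base is shown. An *instance* consists of a normalized message size $B$ and SNRs $\gamma_k^{\mathsf{SR}},\gamma_k^{\mathsf{SD}},\gamma_k^{\mathsf{RD}}$ for $1\le k\le K$. Throughout, $K,\Gamma\ge2$, all SNRs lie in $[1/\Gamma,\Gamma]$, and $1/\Gamma\le B\le K\Gamma$.

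We use the decoding conditions of [1]. Powers $p_k^{\mathsf S},p_k^{\mathsf R}\ge0$ are *feasible* if

$$\sum_{k=1}^K I\big(p_k^{\mathsf S}\gamma_k^{\mathsf{SD}}+p_k^{\mathsf R}\gamma_k^{\mathsf{RD}}\big)\ge B \tag{1}$$

and either R is always silent, or there is a *switching slot* $1\le m\le K-1$ such that R is silent up to slot $m$ and

$$\sum_{k=1}^{m} I\big(p_k^{\mathsf S}\gamma_k^{\mathsf{SR}}\big)\ge B. \tag{2}$$

The energy is the sum of all powers. Let $J(m)$ be its minimum for switching slot $m$, and $J_0$ its minimum with a silent relay. In $J(m)$ only the stronger node transmits after slot $m$, so Phase 2 is a single channel with SNR $\widetilde\gamma_k=\max(\gamma_k^{\mathsf{SD}},\gamma_k^{\mathsf{RD}})$.

The full-CSI energy is $J^\star=\min\{J_0,J(1),\dots,J(K-1)\}$. Put $U=K(e^{B/K}-1)$. Comparison with constant channels gives

$$\Gamma^{-2}\le U/\Gamma\le J^\star\le J_0\le\Gamma U\le\Gamma e^B. \tag{3}$$

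### B. Control Protocol

All nodes know $K$, $\Gamma$ and $B$. Each also knows, for every slot, the SNRs of the two links that end at it.

Before transmission, the nodes run a deterministic interactive protocol in which at most $b$ bits are broadcast without error. The bits sent so far determine who speaks next. We count these bits but charge no energy for them. Then S and R each choose their powers from their own links and the transcript. The powers must be feasible on every instance.

The penalty of a protocol is the supremum of its energy divided by $J^\star$. Let $\alpha(K,\Gamma,b)\ge1$ be the infimum of the penalty over all protocols with $b$ bits.

## III. Energy Penalty with Local CSI

We state the tradeoff in Section III-A, construct the protocol in Sections III-B and III-C, and give the converse in Section III-D. Proofs not given in the text are in the Appendix.

### A. Main Result

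*Theorem 1:* Suppose $b_K/K\to\rho\in[0,\infty)$ and $b_K/\log^3K\to\infty$. Then $\limsup_{K}\alpha(K,\Gamma,b_K)\le2^{[1-\rho]^+}$ for every $\Gamma$, and

$$\lim_{\Gamma\to\infty}\ \liminf_{K\to\infty}\ \alpha(K,\Gamma,b_K)=2^{[1-\rho]^+}.$$

Below, $0<\epsilon\le1$ and $\Lambda=\log(K\Gamma/\epsilon)$. The binary entropy in bits is $h(\cdot)$, and all implied constants are absolute.

### B. Agreeing on the Switching Slot

Testing all $K-1$ switching slots would already cost a number of bits linear in $K$. The next lemma avoids this.

Let $J_{\mathsf D}(m)\le J(m)$ be the minimum energy for switching slot $m$ when (2) is dropped. It is given by ordinary water-filling over $\gamma_1^{\mathsf{SD}},\dots,\gamma_m^{\mathsf{SD}},\widetilde\gamma_{m+1},\dots,\widetilde\gamma_K$, so D can compute it alone.

*Lemma 1:* If $m\le m'$, then $J(m')-J(m)\le J_{\mathsf D}(m')-J_{\mathsf D}(m)$.

*Remark 1 (A short list):* The values $J_{\mathsf D}(m)$ lie in $[U/\Gamma,\Gamma U]$. Sort them into bins $[(1+\epsilon)^j,(1+\epsilon)^{j+1})$ and list the largest $m$ in each nonempty bin. If $m'$ is listed for the bin of $m$, Lemma 1 gives
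$$J(m')\le J(m)+\epsilon J_{\mathsf D}(m)\le(1+\epsilon)J(m).$$
So, at the cost of a factor $1+\epsilon$, the $K-1$ convex programs of [1] can be replaced by $O(\epsilon^{-1}\log\Gamma)$ of them.

A *plan* consists of a slot $m$ and a water level $\lambda$ known to all nodes, and powers $p_1,\dots,p_m$ known to S. It prescribes that S uses $p_k$ for $k\le m$, and that the stronger node uses $p_k=[\lambda-1/\widetilde\gamma_k]^+$ for $k>m$. The value $m=K$ denotes direct transmission.

*Lemma 2:* With $O(\epsilon^{-1}\Lambda^3)$ bits, the nodes can agree on a plan that is feasible and has energy at most $(1+\epsilon)J^\star$.

### C. Sharing the Slots of Phase 2

The nodes cannot yet execute the plan, because only D knows which transmitter is stronger in each slot. It will describe this sequence approximately, using a code that covers in every weighted Hamming distance at once.

*Lemma 3:* Let $q=d/K\le1/2$, where $d\ge0$ is an integer. There is a code $\mathcal C\subseteq\{\mathsf S,\mathsf R\}^K$ with $\log_2|\mathcal C|\le K(1-h(q))+O(\log K)$ and the following property. For every $z\in\{\mathsf S,\mathsf R\}^K$ and all weights $a_k\ge0$, some $y\in\mathcal C$ satisfies

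$$\sum_{k:\,y_k\ne z_k}a_k\le q\sum_k a_k. \tag{4}$$

*Theorem 2:* For every such $q$, penalty $(1+\epsilon)2^{h(q)}$ is achievable with $K(1-h(q))+O(\epsilon^{-1}\Lambda^3)$ bits.

*Proof:* The nodes agree on a plan by Lemma 2, and S follows it up to slot $m$. For $k>m$, let $z_k$ be the stronger node, $x_k=p_k\widetilde\gamma_k$, and $a_k=x_k/(1+x_k)$. For $k\le m$, let $a_k=0$ and choose $z_k$ arbitrarily. D knows these quantities and broadcasts the index of a codeword $y$ satisfying (4). Put

$$\beta_+=2^{h(q)}(1-q),\qquad \beta_-=2^{h(q)}q.$$

In slot $k>m$, each transmitter $\mathsf X\in\{\mathsf S,\mathsf R\}$ computes $[\lambda-1/\gamma_k^{\mathsf{XD}}]^+$ from its own link. It transmits $\beta_+$ times this power if $y_k=\mathsf X$, and $\beta_-$ times it otherwise. Both unscaled powers are at most $p_k$. The slot therefore costs at most $(\beta_++\beta_-)p_k=2^{h(q)}p_k$, which proves the energy bound.

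It remains to check (1). If $q=0$, we take $y=z$ and the plan is executed exactly. Otherwise, let $W_k=\beta_+$ if $y_k=z_k$ and $W_k=\beta_-$ if not. The received SNR is at least $W_kx_k$. Since $t\mapsto I(e^tx)$ is convex,
$$I(W_kx_k)\ge I(x_k)+a_k\log W_k.$$
By (4) and $\beta_+\ge\beta_-$,

$$\sum_{k>m}a_k\log W_k\ \ge\ \big((1-q)\log\beta_++q\log\beta_-\big)\sum_ka_k=0.$$

So D collects at least as much information as under the plan. ∎

*Remark 2:* At $\rho=1/2$ we have $q\approx0.11$, $\beta_+\approx1.26$ and $\beta_-\approx0.16$. The named node overspends and the other keeps a small stake, in case the codeword is wrong.

### D. Converse

A transmitter might hope to infer from its own SNR whether it is the stronger one. The next lemma gives a distribution under which such guesses are almost worthless, even when made jointly over many slots.

*Lemma 4:* Let $L\ge2$ and $0<\theta<1$. Let $(i_k,j_k)$, $1\le k\le n$, be independent pairs of distinct elements of $\{1,\dots,L\}$, each with probability proportional to $1/|i_k-j_k|$. Let $f_k$ be any functions of $\mathbf i=(i_1,\dots,i_n)$ and $g_k$ any functions of $\mathbf j=(j_1,\dots,j_n)$, all with values in $[\theta,1/\theta]$. Set $w_k=f_k$ if $i_k>j_k$, and $w_k=g_k$ otherwise. Then

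$$\mathbb E\prod_{k=1}^n\frac{2w_k}{f_k+g_k}\le\exp\left(\frac{4\pi(1+\log(1/\theta))}{\log L}\,n\right). \tag{5}$$

*Theorem 3:* There is an absolute constant $\Gamma_0$ such that, for all $\Gamma\ge\Gamma_0$, $K$ and $b$,

$$\log_2\alpha(K,\Gamma,b)\ge1-\frac bK-O\left(\frac{\log\log\log\Gamma}{\log\log\Gamma}+\frac{\log(K\log\Gamma)}{K}\right).$$

*Proof of Theorem 1:* Fix $\Gamma$. Let $\epsilon_K\ge1/K$ tend to zero so slowly that $\epsilon_K^{-1}\log^3K=o(b_K)$. In Theorem 2, take the least $q$ that fits within $b_K$ bits. It exists for large $K$, since $q=\lfloor K/2\rfloor/K$ has $K(1-h(q))\le1$. Then $h(q)\to[1-\rho]^+$, which gives the upper bound. Theorem 3 and $\alpha\ge1$ give the lower bound. ∎

Let $\alpha_{\rm sel}$ be the optimal penalty among protocols in which S and R never transmit in the same slot. With $\rho K$ bits and $\rho>1$, it tends to 1 as $K\to\infty$, by the protocol of Theorem 2 with $q=0$. Below one bit per slot, selection fails completely.

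*Corollary 1:* For $0\le\rho<1$, $\ \lim_{\Gamma\to\infty}\liminf_{K\to\infty}\alpha_{\rm sel}(K,\Gamma,\rho K)=\infty$.

*Remark 3 (Scope of the converse):* The proofs of Theorem 3 and Corollary 1 use only the number of transcripts. They remain valid if the bits are chosen by a controller that sees all three links. On the other hand, the error term in Theorem 3 decays very slowly in $\Gamma$. We do not determine the optimal penalty for a fixed SNR range, or for a fading law such as Rayleigh.

## IV. Local CSI Together with Causal CSI

It is observed in [1, Sec. IV] that causal CSI is enough once the switching slot and two Lagrange multipliers are known. We now find the cost of supplying such parameters from local CSI. Suppose that all nodes are told the three SNRs of slot $k$, free of charge, just before that slot. Powers may depend on this information.

*Theorem 4:* In this model:

1) Penalty $1+\epsilon$ is achievable with $O(\epsilon^{-1}\Lambda^3)$ bits.
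2) If $\Gamma\ge\epsilon^{-2}$ and $\min\{K,1/\epsilon\}$ exceeds an absolute constant, every deterministic protocol with penalty at most $1+\epsilon$ needs $\Omega(\min\{K,1/\epsilon\})$ bits.

Part 1 follows from Lemma 2, because causal CSI identifies the stronger node in each slot. Part 2 uses the following result of Rao and Yehudayoff [16]. Let each of three players see a different pair of the strings $x,y,z\in\{0,1\}^n$. Any deterministic broadcast protocol that decides whether $x_i=y_i=z_i=1$ for some $i$ uses $\Omega(n)$ bits.

*Remark 4:* For randomized protocols that succeed with probability $2/3$, our reduction and [17] give the square root of the bound in part 2.

## V. Conclusion

The control traffic needed for deadline-constrained relaying has two parts. Near-optimal choices of the switching slot and the water level take a number of bits polylogarithmic in the deadline, for fixed accuracy and SNR range. Choosing the transmitter takes up to one bit per slot. For long deadlines and wide SNR ranges, a rate of $\rho\le1$ bits per slot leaves a worst-case loss of $3(1-\rho)$ dB. An efficiently encodable version of the code in Lemma 3 remains to be found.

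## Appendix

### A. Proof of Lemma 1

For $\lambda_1,\lambda_2\ge0$, define

$$\phi_k(\lambda_1,\lambda_2)=\max_{p\ge0}\big[\lambda_1I(p\gamma_k^{\mathsf{SR}})+\lambda_2I(p\gamma_k^{\mathsf{SD}})-p\big],\qquad \psi_k(\lambda_2)=\max_{p\ge0}\big[\lambda_2I(p\widetilde\gamma_k)-p\big],$$

$$P_m(\lambda_2)=\lambda_2B-\sum_{k\le m}\phi_k(0,\lambda_2)-\sum_{k>m}\psi_k(\lambda_2),$$

$$Q_m(\lambda_1,\lambda_2)=\lambda_1B-\sum_{k\le m}\big[\phi_k(\lambda_1,\lambda_2)-\phi_k(0,\lambda_2)\big].$$

Both energy problems are convex and strictly feasible. Strong duality gives $J(m)=\max(P_m+Q_m)$ and $J_{\mathsf D}(m)=\max P_m$, with the maxima attained.

The maximizer $p$ in $\phi_k$ is unique and nondecreasing in $\lambda_1$, and $\partial\phi_k/\partial\lambda_2=I(p\gamma_k^{\mathsf{SD}})$. Each bracket in $Q_m$ is therefore nonnegative and nondecreasing in $\lambda_2$. Hence $Q_m$ is nonincreasing in both $m$ and $\lambda_2$.

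Also, $P_{m'}-P_m$ is nondecreasing, because its derivative is
$$\sum_{m<k\le m'}\big([\log\lambda_2\widetilde\gamma_k]^+-[\log\lambda_2\gamma_k^{\mathsf{SD}}]^+\big)\ge0.$$

Let $(\lambda_1,\lambda_2)$ attain $J(m')$ and let $\mu$ attain $J_{\mathsf D}(m)$. Put $\mu_-=\min(\lambda_2,\mu)$ and $\mu_+=\max(\lambda_2,\mu)$. The two monotonicity properties give

$$Q_{m'}(\lambda_1,\lambda_2)\le Q_m(\lambda_1,\mu_-),\qquad P_{m'}(\lambda_2)+P_m(\mu)\le P_m(\mu_-)+P_{m'}(\mu_+).$$

Adding these yields $J(m')+J_{\mathsf D}(m)\le J(m)+J_{\mathsf D}(m')$. ∎

### B. Proof of Lemma 2

It suffices to obtain a factor $1+O(\epsilon)$ and rescale $\epsilon$. First D broadcasts the list of Remark 1, which has $O(\epsilon^{-1}\Lambda)$ entries. Each listed $m$ is then evaluated as follows.

*Discretization.* Let $F(x)$ be the least Phase 1 energy for which (2) holds and D collects at least $x$ nats. Let $G(x)$ be the least Phase 2 energy that gives D $x$ nats. Both functions are convex and nondecreasing. S knows $F$, D knows $G$, and
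$$J(m)=\min_{0\le x\le B}\,[F(x)+G(B-x)].$$

Put $N=\lceil B\Gamma^3/\epsilon\rceil$, $\Delta=B/N\le\epsilon/\Gamma^3$, and $V_j=F(j\Delta)+G(B-j\Delta)$ for $0\le j\le N$. The sequence $V_j$ is positive and convex.

Round the optimal $x$ down to the grid. The loss of at most $\Delta$ nats is recovered by raising one Phase 2 power $p$ by $(e^\Delta-1)(p+1/\widetilde\gamma_k)$. By (3), this costs at most $2\Delta(J(m)+\Gamma)\le4\epsilon J(m)$. Thus $\min_jV_j\le(1+4\epsilon)J(m)$.

*Reports.* Let $\tau=\epsilon/(KN^2\Gamma^3)$. D *reports* a positive number by rounding it up to an integer power of $1+\tau$, and reports zero exactly. Every positive number reported below lies in $[\Delta/\Gamma,2\Gamma e^B]$. Since $B\le K\Gamma$, a report takes $O(\Lambda)$ bits. A report of $G(B-j\Delta)$ gives S an estimate $\widehat V_j\in[V_j,(1+\tau)V_j]$.

*Bisection.* S and D maintain an interval of indices, initially $[0,N]$. In each round, D reports its values at the two middle indices $j,j+1$. S announces which estimate is smaller, and they keep the half containing that index.

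If $\widehat V_j\le\widehat V_{j+1}$, then $V_{j+1}-V_j\ge-\tau V_j$. Convexity gives $V_i\ge(1-N\tau)V_j$ for every $i>j$. The other case is symmetric. So a round raises the minimum over the interval by a factor at most $(1-N\tau)^{-1}$.

After at most $\lceil\log_2(N+1)\rceil\le N$ rounds, one index remains and S holds its estimate. The total loss is at most $(1-N\tau)^{-N}=1+O(\epsilon)$, and the cost is $O(\Lambda^2)$ bits.

*The plan.* S knows $J_0$ and compares it with the surviving estimates. If $J_0$ is least, it announces direct transmission. Otherwise it announces the best pair $(m,j)$ and adopts the powers attaining $F(j\Delta)$.

D then reports the water level attaining $G=G(B-j\Delta)$, taken as zero if $j=N$. A nonzero level lies in $[1/\Gamma,G+\Gamma]$. Rounding it up preserves feasibility and adds energy at most $K\tau(G+\Gamma)\le\epsilon G+\epsilon J^\star$, by (3). The whole exchange uses $O(\epsilon^{-1}\Lambda^3)$ bits. ∎

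### C. Proof of Lemma 3

Fix $z$ and an ordering of the $K$ coordinates. Call $y$ *good* if, for every $t$, it differs from $z$ in at most $qt$ of the first $t$ coordinates. If the ordering sorts the weights in decreasing order, summation by parts shows that a good $y$ satisfies (4).

We count good words by the cycle lemma [18]. Let $e_1,\dots,e_K$ be a binary error pattern with $d$ ones. The terms $e_t-q$ sum to zero. Starting just after a maximum of their partial sums gives a cyclic shift whose partial sums are all nonpositive. Hence at least $\binom Kd/K$ words are good, and a uniformly random word is good with probability at least $P=2^{-K}\binom Kd/K$.

There are $2^KK!$ choices of $z$ and the ordering. Draw $M=\lfloor P^{-1}\log(2^KK!)\rfloor+1$ independent uniform words. The probability that some choice has no good word is at most $2^KK!\,e^{-PM}<1$, so a suitable code exists. The bound on its size follows from $\binom Kd\ge2^{Kh(q)}/(K+1)$. ∎

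### D. Proof of Lemma 4

Let $r_i=\sum_{j\ne i}|i-j|^{-1}$, so that $r_i\ge\log L$. Both marginals of a pair are proportional to $r_i$. Define matrices with zero diagonal by

$$M^+_{ij}=\frac1{|i-j|\sqrt{r_ir_j}},\qquad M^-_{ij}=\frac1{(i-j)\sqrt{r_ir_j}}.$$

The Cauchy–Schwarz inequality gives $\|M^+\|\le1$ in spectral norm. Hilbert's inequality [19] states that the matrix with off-diagonal entries $1/(i-j)$ and zero diagonal has norm at most $\pi$. Hence $\|M^-\|\le\eta:=\pi/\log L$.

Let $\chi_k=\operatorname{sgn}(i_k-j_k)$ and $T\subseteq\{1,\dots,n\}$. For any functions $F(\mathbf i)$ and $G(\mathbf j)$,

$$\Big|\mathbb E\Big[F(\mathbf i)G(\mathbf j)\prod_{k\in T}\chi_k\Big]\Big|\le\eta^{|T|}\sup|F|\,\sup|G|. \tag{6}$$

Indeed, the expectation is a bilinear form whose matrix is the tensor product with $M^-$ in the positions of $T$ and $M^+$ elsewhere. It is evaluated at $F$ and $G$ multiplied by the square roots of the marginal probabilities. These vectors have norms at most $\sup|F|$ and $\sup|G|$.

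Now $2w_k/(f_k+g_k)=1+\chi_k\xi_k$, where

$$\xi_k=\frac{f_k-g_k}{f_k+g_k}=\int_0^\infty\Big[(f_ke^{-tf_k})\,e^{-tg_k}-e^{-tf_k}\,(g_ke^{-tg_k})\Big]dt.$$

Each of the two terms in the integrand is a function of $\mathbf i$ times a function of $\mathbf j$. The product of their suprema is at most $\omega(t)=\min(1/\theta,1/t)e^{-\theta t}$. Splitting the integral at $\theta$ and $1/\theta$ gives
$$2\int_0^\infty\omega(t)\,dt\le\kappa:=4+4\log(1/\theta).$$

By (6), $|\mathbb E\prod_{k\in T}\chi_k\xi_k|\le(\eta\kappa)^{|T|}$. Summing over $T$ bounds the left side of (5) by $(1+\eta\kappa)^n\le e^{\eta\kappa n}$. ∎

### E. Proof of Theorem 3

Let $L=\lfloor\sqrt{\log\Gamma}\rfloor$ and $\delta=1/\log L$. For large $\Gamma$ we have $1/\Gamma\le\delta\le1/4$ and $2L\log(1/\delta)\le\delta\log\Gamma$. Put $m=\lceil\delta K\rceil$ and $n=K-m\ge K/2$.

*The instances.* In the first $m$ slots, let $\gamma^{\mathsf{SR}}=\Gamma$ and $\gamma^{\mathsf{SD}}=\gamma^{\mathsf{RD}}=1/\Gamma$. Index the other slots by $k=1,\dots,n$. Draw $(i_k,j_k)$ as in Lemma 4, and set

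$$\gamma_k^{\mathsf{SR}}=1/\Gamma,\qquad\gamma_k^{\mathsf{SD}}=\delta^{-2i_k},\qquad\gamma_k^{\mathsf{RD}}=\delta^{-2j_k},\qquad B=\sum_{k=1}^n\log\widetilde\gamma_k.$$

These values are in the allowed ranges, and $B\le n\delta\log\Gamma\le m\log\Gamma$. Unit power in every slot, used by S in the first $m$ slots and by the stronger node afterwards, is therefore feasible. Hence $J^\star\le K$.

*Counting transcripts.* Let $s$ denote the pair formed by $B$ and the transcript. It takes at most $nL2^b$ values. For fixed $s$, the powers $u_k$ of S in the last $n$ slots are functions of $\mathbf i$, and the powers $v_k$ of R are functions of $\mathbf j$. Set them to zero at arguments that never occur with $s$.

Suppose we form $f_k\in[\theta,1/\theta]$ from $u_k$, and $g_k$ from $v_k$, so that the product in (5) is at least $Q$ on every instance. The product for the realized $s$ is at most the sum of the products over all $s$. Taking expectations and applying Lemma 4 to each $s$ gives

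$$Q\le nL\,2^b\exp\big(4\pi\delta(1+\log(1/\theta))\,n\big). \tag{7}$$

*Using feasibility.* Consider a protocol with penalty $A$, so that its energy is at most $AK$. Take $\theta=\delta$ and

$$f_k=\min(u_k+\delta,1/\delta),\qquad g_k=\min(v_k+\delta,1/\delta).$$

Note that $u_k+\delta\le f_k(1+\delta u_k)$. If $i_k>j_k$, then

$$1+u_k\gamma_k^{\mathsf{SD}}+v_k\gamma_k^{\mathsf{RD}}\le\widetilde\gamma_k(u_k+\delta+\delta^2v_k)\le\widetilde\gamma_kf_k(1+\delta u_k)(1+\delta v_k).$$

The case $j_k>i_k$ is symmetric. So slot $k$ gives D at most $\log\widetilde\gamma_k+\log w_k+\delta(u_k+v_k)$ nats. The first $m$ slots give at most $\delta$ times their energy. By (1) and the choice of $B$,

$$\sum_{k=1}^n\log w_k\ge-\delta AK. \tag{8}$$

The arithmetic–geometric mean inequality gives $\prod_k(f_k+g_k)\le(AK/n+2\delta)^n$. Thus (7) holds with $Q=e^{-\delta AK}\big(2/(AK/n+2\delta)\big)^n$, and therefore

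$$\log\Big(\frac{AK}n+2\delta\Big)\ge\log2-\frac{b\log2+\log(nL)+\delta AK}{n}-4\pi\delta\Big(1+\log\frac1\delta\Big).$$

We may assume $1\le A\le2$ and $b\le K$. Using $K/n\le1+2\delta+2/K$, we obtain
$$\log_2A\ge1-\frac bK-O\Big(\delta\log\frac1\delta+\frac{\log(KL)}K\Big).$$
Since $\delta\sim2/\log\log\Gamma$, the theorem follows. ∎

### F. Proof of Corollary 1

Suppose the claim fails. Then there is a constant $A$ such that, for arbitrarily large $\Gamma$, selection protocols with $\rho K$ bits have penalty at most $A$ for infinitely many $K$.

On the instances of Appendix E, let $t$ count those of the last $n$ slots in which the stronger node is silent. In these slots $w_k=\delta$, and in the others $\log w_k\le u_k+v_k$. By (8), $t\le2AK/\log(1/\delta)$.

Now fix $\theta\in(0,1)$. Redefine $f_k$ to be $1$ if $u_k>0$ and $\theta$ otherwise, and define $g_k$ likewise from $v_k$. When the stronger node transmits, the other is silent, so the corresponding factor in (5) equals $2/(1+\theta)$. Every other factor is at least $2\theta/(1+\theta)$. Hence (7) holds with

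$$Q=\Big(\frac2{1+\theta}\Big)^n\theta^{\,2AK/\log(1/\delta)}.$$

Take logarithms, divide by $K$, and let $K\to\infty$ and then $\Gamma\to\infty$. This gives $2/(1+\theta)\le2^\rho$, which is false for small $\theta$. ∎

### G. Proof of Theorem 4, Part 2

Let $n=\min\{\lfloor1/(200\epsilon)\rfloor,\lfloor(K-1)/2\rfloor\}$ and $\delta=1/(10n)$. Then $\epsilon\le\delta/20$, $\delta^2\ge1/\Gamma$, and we may assume that $\delta$ is small.

*The instances.* Given $x,y,z\in\{0,1\}^n$, put $\bar s_i=4-i/n$, $\bar r_i=1+i/n$, and

$$s_i=\bar s_i-\delta x_i,\qquad r_i=\bar r_i-\delta y_i,\qquad c_i=\frac{\delta(1+z_i)}{\bar s_i\bar r_i}\le\frac\delta2.$$

Let $B=\delta^2$ and $T=5-3.5\delta$. For $1\le i\le n$, set

$$\gamma_1^{\mathsf{SD}}=1/T,\qquad\gamma_{2i}^{\mathsf{SR}}=1/s_i,\qquad\gamma_{2i}^{\mathsf{SD}}=c_i,\qquad\gamma_{2i+1}^{\mathsf{RD}}=1/r_i.$$

All other SNRs equal $\delta^2$. Then S sees $(x,z)$, R sees $(x,y)$ and D sees $(y,z)$. The SNRs of slot 1 are constants, so causal CSI reveals nothing before $p=p_1^{\mathsf S}$ is chosen. We show that $p$ decides whether the three strings have a common 1.

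*Energy of the protocol.* Define

$$\sigma_i=s_i+r_i-s_ir_ic_i=5-\delta(1+x_i+y_i+z_i)+O(\delta^2).$$

Direct transmission in slot 1 costs $T(e^B-1)$. Alternatively, S may use power $s_i(e^B-1)$ in slot $2i$, and R may use $r_i(1-s_ic_i)(e^B-1)$ in slot $2i+1$. This is feasible by concavity of $I$ and costs $\sigma_i(e^B-1)$. The energy $\mathcal E$ of the protocol therefore satisfies

$$\mathcal E\le\big(\min\{T,\min_i\sigma_i\}+\delta/4+O(\delta^2)\big)B<5B. \tag{9}$$

*Silent relay.* By (1) and $I(t)\le t$, we have $B\le p/T+\delta(\mathcal E-p)$. Hence $\mathcal E\ge TB$ and, by (9), $p>4B$.

*Active relay.* By (2), $B\le\delta^2p+(\mathcal E-p)/2$, so (9) gives $p<4B$.

For a lower bound on $\mathcal E$, let $m$ be the switching slot and $i=\min\{n,\lceil m/2\rceil\}$. Multiply (2) by $s_i(1-r_ic_i)$ and (1) by $r_i$, add, and use $I(t)\le t$. This bounds $\sigma_iB$ from above by a linear combination of the powers. Every coefficient is at most 1:

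- A source slot $2j\le m$ has $j\le i$. Its coefficient is 1 if $j=i$. If $j<i$, then $s_j\ge s_i+9\delta$, and the coefficient is at most $s_i/s_j+r_ic_j\le1-9\delta/4+\delta$.
- A relay slot $2j+1>m$ has $j\ge i$, so its coefficient is $r_i/r_j\le1$.
- Every remaining coefficient is at most $2/T+O(\delta)$.

Hence $\mathcal E\ge B\min_i\sigma_i$ whenever the relay is active.

*The decision.* If the strings have a common 1, then $\min_i\sigma_i\le5-4\delta+O(\delta^2)$. By (9), $\mathcal E<TB$, so the relay is active and $p<4B$. Otherwise $\min_i\sigma_i\ge5-3\delta-O(\delta^2)$. By (9), $\mathcal E<B\min_i\sigma_i$, so the relay is silent and $p>4B$.

Thus S can announce the answer with one further bit, and [16] shows that $\Omega(n)$ bits are needed. ∎
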